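\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bmu}{\boldsymbol{\mu}}

\title{\bf Sharp Error Bounds for the Principal Factor Approximation of the
False Discovery Proportion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When many correlated hypotheses are tested at once, the false discovery proportion (FDP) can remain random however large the number $p$ of tests. The principal factor approximation describes this randomness through the $k$ leading principal components of the test statistics. Under arbitrary dependence, its existing justification requires the remaining covariance matrix $\bA$ to be polynomially small and the discoveries to be very numerous. We determine the worst-case error of the approximation, up to absolute constants, for every prescribed bound on the remaining eigenvalues. The upper bound holds for every correlation matrix, mean vector, threshold and number of factors. In particular, when at least $r$ hypotheses are rejected, the error is at most of order
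\[
\min\Big\{\big(\|\bA\|_F/r\big)^{2/5},\ \big(\lambda_{k+1}\log(ep/r)/r\big)^{1/3}\Big\},
\]
where $\lambda_{k+1}$ is the largest eigenvalue of $\bA$. Neither exponent can be improved, and the logarithm cannot be removed. The main tool is an anti-concentration inequality normalized by the conditional number of discoveries. We also obtain almost sure convergence under a logarithmic condition, and an error bound for the false discovery rate.
\end{abstract}

\section{Introduction}
Studies in genetics, imaging and finance routinely screen thousands of hypotheses with test statistics that are strongly correlated. The quality of the reported list is measured by the false discovery proportion (FDP), the fraction of rejections that are true nulls, and by its expectation, the false discovery rate (FDR) of Benjamini \& Hochberg (1995).

Correlation affects both quantities. The Benjamini--Hochberg procedure controls the FDR under positive regression dependence (Benjamini \& Yekutieli 2001), but it can fail to do so for two-sided normal tests (Dobriban 2026). Lei (2026) and Wei (2026) study how large the failure can be. Even when the FDR is controlled, the FDP of a particular experiment may be far from it (Efron 2007). It is therefore useful to know which function of the noise determines the realized FDP.

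Han, Gu \& Fan (2010) answered this question for
\[
(Z_1,\dots,Z_p)^T\sim N(\bmu,\bSigma),\qquad H_{0i}:\mu_i=0\quad\text{vs}\quad H_{1i}:\mu_i\ne0,
\]
where $\bSigma$ is any correlation matrix, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. Their principal factor approximation (PFA) replaces the number $V(t)$ of false discoveries and the number $R(t)$ of all discoveries at threshold $t$ by their conditional means given the first $k$ principal components. Let $\bA$ be the covariance matrix that remains after these components are removed. Their Theorem 1 states that, for fixed $t$, the resulting ratio has the same limiting distribution as the FDP if
\[
(C0)\qquad p^{-1}\|\bA\|_F=p^{-1}(\lambda_{k+1}^2+\dots+\lambda_p^2)^{1/2}=O(p^{-\delta})\quad\text{for some }\delta>0.
\]
The journal version, Fan, Han \& Gu (2012), states almost sure convergence under the same condition. Fan \& Han (2017) give the rate $O_p(p^{\theta-\delta/2})$ on the event that $R(t)$ is at least of order $p^{1-\theta}$. In a typical factor model $\delta=1/2$, so this rate tends to zero only if there are many more than $p^{3/4}$ discoveries.

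In the current paper we leave the approximation unchanged and find its worst-case accuracy. We prove a finite-sample bound that imposes no condition on $\bSigma$, $\bmu$, $k$ or $t$, together with a matching lower bound. One consequence is that (C0) can be replaced by $\|\bA\|_F=o(r)$, where $r$ is a lower bound on the \emph{observed} number of discoveries. Another is that, when the remaining eigenvalues are bounded, PFA is accurate as soon as the number of discoveries is large compared with $\log p$.

Section 2 explains the two difficulties that a general bound must overcome. Section 3 gives the results for the FDP and compares them with earlier work. Section 4 treats the FDR, and Section 5 discusses limitations. The Appendix contains the proofs.

\section{Motivation of the Study}
Condition (C0) makes the residual \emph{covariances} small. Given the factors, however, the dependence between two test decisions is governed by the residual \emph{correlation}. The two differ greatly when the factors explain almost all of the variance of some statistics. This is a natural situation in association studies, where $\bSigma$ is a sample correlation matrix of low rank. In what follows, $z$ denotes the two-sided critical value at level $t$.

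\medskip\noindent\textbf{Example 1: [Nearly Identical Blocks]} Let $\xi_0,\xi_1,G$ be independent $N(0,1)$ variables and let $\sigma$ be small. One third of the statistics equal $\sqrt{1-\sigma^2}\,\xi_1+\sigma G$, one third equal $\sqrt{1-\sigma^2}\,\xi_1-\sigma G$, and the rest equal $\xi_0$ plus a large mean. With $k=2$ we have $p^{-1}\|\bA\|_F=2\sigma^2/3$, so (C0) can hold with any $\delta$. Yet all residual correlations among the nulls are $\pm1$. Suppose that the signals are rejected and that $\sqrt{1-\sigma^2}\,\xi_1\in[z+\sigma,z+2\sigma]$. Then the FDP equals $2/3$ if $|G|\le1$ and $1/2$ if $2<|G|\le3$. Thus the approximation fails for some values of the factors, and one has to show that these values are rare.

\medskip\noindent\textbf{Example 2: [Equal Correlation]} Let $Z_i=\sqrt\rho\,\xi_0+\sqrt{1-\rho}\,\xi_i$, with independent standard normal $\xi_i$ and fixed $\rho\in(0,1)$. The mean of $V(t)$ is $pt$, but its conditional mean given $\xi_0$ is $pt^{1/(1-\rho)+o(1)}$ as $t\to0$. Unconditional moments are driven by rare values of the factor, and they can exceed the scale of the denominator of the FDP by a power of $p$.

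\medskip
We therefore need to bound the chance that many statistics lie near the critical value, where ``many'' is measured against the number of discoveries in the experiment at hand.

\section{Approximating False Discovery Proportion}
Let $t\in(0,1)$ be a nonrandom threshold, which may depend on $p$. Put $z=-\Phi^{-1}(t/2)$, where $\Phi$ and $\phi$ are the standard normal distribution function and density. Let $I_i=I(|Z_i|\ge z)$. The counts $V(t)$, $S(t)$ and $R(t)$ are the sums of $I_i$ over the true nulls, the false nulls and all hypotheses, and $\FDP(t)=V(t)/R(t)$. We use the convention $0/0=0$. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

\subsection{Error Bound for FDP}
Let $(b_{1h},\dots,b_{ph})^T$ be $\sqrt{\lambda_h}$ times the $h$th orthonormal eigenvector of $\bSigma$, and set $\lambda_h=b_{ih}=0$ for $h>p$. For $0\le k\le p$ write
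\[
Z_i=\mu_i+\eta_i+K_i,\qquad \eta_i=\sum_{h\le k}b_{ih}W_h,\qquad K_i=\sum_{h>k}b_{ih}W_h,
\]
where the $W_h$ are independent $N(0,1)$. The principal factors are $\bW=(W_1,\dots,W_k)^T$, and $\bA$ is the covariance matrix of the $K_i$. Let $\sigma_i^2=\Var(K_i)$, $a_i=1/\sigma_i$ and
\[
\pi_i=E(I_i\mid\bW)=\Phi\big(a_i(-z+\eta_i+\mu_i)\big)+\Phi\big(a_i(-z-\eta_i-\mu_i)\big),
\]
with $\pi_i=I_i$ when $\sigma_i=0$. Define $V_k(t)$, $S_k(t)$ and $R_k(t)$ by summing $\pi_i$ in place of $I_i$. The approximation of Han, Gu \& Fan (2010) is
\[
\FDP_k(t)=V_k(t)/R_k(t).
\]
Its accuracy is described by the following function of the remaining eigenvalues.

\begin{definition}
Let $\bar\lambda_n=(\lambda_{k+1}+\dots+\lambda_{k+n})/n$. For an integer $m\ge1$ and $1\le r\le p$, define
\[
M(m,r)=\max_{1\le s\le p/r}\bar\lambda_{ms}\log(es),
\]
where the maximum is over integers $s$.
\end{definition}

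\begin{theorem}
For every correlation matrix $\bSigma$, every $\bmu$, $k$ and $t$, every integer $m\ge1$ and every $1\le r\le p$,
\begin{equation}\label{main}
P\Big(|\FDP(t)-\FDP_k(t)|>\frac1m,\ R(t)\ge r\Big)\le C\sqrt{\frac{m^3M(m,r)}{r}}.
\end{equation}
\end{theorem}

The right-hand side involves neither $t$, $\bmu$ nor the $a_i$. The event $R(t)\ge r$ is observable. For $m\ge4$, the proof also gives \eqref{main} for the variant $V_k(t)/R(t)$, with $2/m$ in place of $1/m$. Simple bounds on $M(m,r)$ lead to explicit rates.

\begin{corollary}
For $0<x\le1$ and $1\le r\le p$,
\begin{equation}\label{cor}
P\big(|\FDP(t)-\FDP_k(t)|>x,\ R(t)\ge r\big)
\le C\min\bigg\{\frac{\|\bA\|_F}{r\,x^{5/2}},\ \frac{\lambda_{k+1}\log(ep/r)}{r\,x^{3}}\bigg\}^{1/2}.
\end{equation}
If $\max_ia_i\le a$, the same probability is also at most $8a^2\lambda_{k+1}/(rx^2)$.
\end{corollary}

The first bound in \eqref{cor} does not depend on $p$. Under (C0), on the event that $R(t)$ is at least of order $p^{1-\theta}$, it gives
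\begin{equation}\label{rate}
|\FDP(t)-\FDP_k(t)|=O_p\big(p^{-2(\delta-\theta)/5}\big).
\end{equation}
The second bound gives a number of factors that suffices for all correlation matrices. Since $\lambda_{k+1}\le p/(k+1)$, the error on $\{R(t)\ge r\}$ tends to zero in probability whenever $k$ is large compared with $(p/r)\log(ep/r)$.

\medskip\noindent\textbf{Example 3: [Approximate Factor Model]} Suppose that $\bSigma$ is the sum of a matrix of rank $k$ and a matrix of bounded operator norm. Then $\lambda_{k+1}=O(1)$, and the error on $\{R(t)\ge r\}$ is $O_p((r^{-1}\log p)^{1/3})$. The idiosyncratic errors may be correlated, and their variances may be arbitrarily small.

\medskip
Theorem 1 rests on two propositions. Both concern the conditional density of $|Z_i|$ at the critical value,
\[
f_i=a_i\phi\big(a_i(z-\eta_i-\mu_i)\big)+a_i\phi\big(a_i(z+\eta_i+\mu_i)\big),
\]
where we set $f_i=0$ if $\sigma_i=0$. Let $\psi(\omega)=\omega\sqrt{\log(e/\omega)}$, with $\psi(0)=0$. This function is increasing on $[0,1]$.

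\begin{proposition}
For every $u>0$ there are nonrandom numbers $\omega_1,\dots,\omega_p\in[0,1]$ such that
\[
\sum_{i=1}^p\omega_i\le u\qquad\text{and}\qquad E\big[f_i\,I(R_k(t)\le u)\big]\le4\psi(\omega_i),\quad i=1,\dots,p.
\]
\end{proposition}

A statistic that is rejected with probability $\omega$ has density at most $C\psi(\omega)$ at the critical value. Proposition 1 thus says that, on the event $R_k(t)\le u$, the densities behave as if the \emph{expected} number of discoveries were at most $u$. This deals with Example 2. The next result deals with Example 1. Let $\Psi(x)=\min(|x|,x^2)$.

\begin{proposition}
Let $J\subset\{1,\dots,p\}$ and $N_J=\sum_{i\in J}(I_i-\pi_i)$. For any $y>0$ and any positive integers $n_1,\dots,n_p$,
\[
E\big[\Psi(N_J/y)\mid\bW\big]\le\frac{32}{y}\sum_{i\in J}f_i\Big(\tau_i+\sqrt{\lambda_{k+n_i}/y}\Big),
\qquad\text{where }\tau_i^2=\sum_{h=k+1}^{k+n_i}b_{ih}^2.
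\]
\end{proposition}

\subsection{Sharpness}
We now show that $M(m,r)$ is the correct quantity for every shape of the remaining spectrum. Given $\ell_1\ge\ell_2\ge\dots\ge0$, define $\bar\ell_n$ and $M_\ell(m,r)$ as in Definition 1, with $\ell_h$ in place of $\lambda_{k+h}$.

\begin{theorem}
Let $\ell_1\ge\ell_2\ge\dots\ge0$, and let $1\le m\le r\le p/5$ be integers. Let $s$ maximize $\bar\ell_{ms}\log(es)$ over the integers $1\le s\le p/(5r)$, and let $1/(4s)\le t\le1/(2s)$. Then there exist a correlation matrix $\bSigma$, an integer $k$ and a vector $\bmu$ with $r$ nonzero entries such that $\lambda_{k+h}\le\ell_h$ for all $h\ge1$ and, for every measurable function $g$,
\[
P\Big(|\FDP(t)-g(\bW)|>\frac cm,\ R(t)\ge r\Big)\ge c\min\bigg\{1,\sqrt{\frac{m^3M_\ell(m,r)}{r}}\bigg\}.
\]
\end{theorem}

On the class defined by $\lambda_{k+h}\le\ell_h$, Theorems 1 and 2 agree up to absolute constants in the accuracy and in the probability. Because $g$ is arbitrary, no other formula based on the same factors does better.

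Two choices of $\ell$ show that both parts of \eqref{cor} are sharp. First, fix $t\le1/2$, put $s=\lfloor1/(2t)\rfloor$, and let $1\le F\le r\le p/(5s)$. Take $m=\lceil(r/F)^{2/5}\rceil$, with $\ell_h=F/\sqrt{ms}$ for $h\le ms$ and $\ell_h=0$ afterwards. Then $s$ is a maximizer, $\|\bA\|_F\le F$, and the error exceeds $c(F/r)^{2/5}$ with probability at least $cs^{-1/4}$. Hence the rate \eqref{rate} is attained for $0\le\theta\le\delta\le1$, and PFA can be inconsistent when $\theta=\delta$.

Second, take $\ell_h=\lambda\ge1$ for all $h$, and $m=\lceil\{r/(\lambda\log(ep/r))\}^{1/3}\rceil$. Now $t$ is of order $r/p$, the usual threshold for $r$ signals. With probability at least $c$, the error exceeds $c\min\{1,(\lambda\log(ep/r)/r)^{1/3}\}$. So the condition $\lambda_{k+1}\log(ep/r)=o(r)$ cannot be replaced by any weaker bound on $\lambda_{k+1}$ in terms of $p$ and $r$.

\subsection{Almost Sure Convergence}
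The probabilities in Theorem 1 need not be summable in $p$. A separate argument shows that the polynomial decay in (C0) is not needed for almost sure convergence either.

\begin{theorem}
Let $Z_1,Z_2,\dots$ be a jointly normal sequence with unit variances, and let $t$ be fixed. For each $p$, apply PFA to $Z_1,\dots,Z_p$ with $k=k_p$ factors. If $\lambda_{k+1}=O(p/(\log p)^{\kappa})$ for some $\kappa>3$, then
\[
p^{-1}\{V(t)-V_k(t)\}\to0\quad\text{and}\quad p^{-1}\{R(t)-R_k(t)\}\to0\qquad a.s.
\]
Consequently $\FDP(t)-\FDP_k(t)\to0$ almost surely on the event $\liminf_p R(t)/p>0$.
\end{theorem}

\subsection{Relation with Other Results}
The closest earlier result is the rate $O_p(p^{\theta-\delta/2})$ of Fan \& Han (2017), which gives consistency for $\theta<\delta/2$. Our rate \eqref{rate} extends consistency to the full range $\theta<\delta$, and it is faster when $\theta>\delta/6$. When $\theta<\delta/6$ and $\delta\le1$, Section 3.2 shows that the rate $p^{\theta-\delta/2}$ cannot follow from (C0) alone. Some further restriction, such as a bound on the $a_i$, is needed. Under that restriction the last part of Corollary 1 gives $O_p(p^{-(\delta-\theta)/2})$, which agrees with their rate at $\theta=0$ and is faster for every $\theta>0$.

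Azriel \& Schwartzman (2015) approximate the empirical distribution of correlated normal variables by a random normal mixture. Delattre \& Roquain (2016) and Mei \& Jiang (2022) describe the fluctuations of the FDP under weak dependence. Sun (2026) derives the limiting FDP of the Benjamini--Hochberg procedure in a factor model whose errors are independent, with variances bounded below. These results concern regimes in which a positive fraction of the hypotheses is rejected.

Proposition 1 is in the line of the anti-concentration inequalities for Gaussian maxima of Nazarov (2003), Chernozhukov, Chetverikov \& Kato (2015) and Deng \& Zhang (2020). Kozbur (2021) treats order statistics. From this literature we take the device of regressing on one coordinate and comparing a density with a tail probability by Mills' ratio. Those proofs use the fact that only one coordinate can be the largest. We use instead the rank of a coordinate in the conditional distribution given the factors.

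The resampling step in Proposition 2 follows Efron \& Stein (1981). A cube-root rate for empirical distribution functions was obtained by Bobkov \& G\"otze (2010) from Poincar\'e and logarithmic Sobolev inequalities. Their uniform bound uses the supremum of the average density, which in our conditional problem can be arbitrarily large.

\section{Approximation of FDR}
Han, Gu \& Fan (2010) deduce from their theorem that $\FDR(t)=E[\FDP(t)]$ is asymptotically equal to $E[\FDP_k(t)]$. The first-order part of the error has conditional mean zero, which leads to a better exponent for the FDR than for the FDP.

\begin{theorem}
For every $\bSigma$, $\bmu$, $k$ and $t$, and every $1\le r\le p$,
\[
\big|\FDR(t)-E[\FDP_k(t)]\big|\le P\big(R_k(t)\le r\big)+C\sqrt{M(1,r)/r}.
\]
Here $M(1,r)\le\min\{2\|\bA\|_F,\ \lambda_{k+1}\log(ep/r)\}$.
\end{theorem}

Under (C0), with $r$ of order $p^{1-\theta}$, the second term is $O(p^{-(\delta-\theta)/2})$. By the conditional Markov inequality, the first term is at most $2P(R(t)\le2r)$. It is therefore small when more than $2r$ signals are detected with high probability.

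\section{Discussion}
We have found the worst-case accuracy of the principal factor approximation under arbitrary dependence. The remaining eigenvalues should be compared with the number of discoveries. This suggests choosing $k$ so that $M(m,r)$ is small relative to $r/m^3$, where $r$ is the length of the shortest list of interest and $1/m$ is the desired accuracy. We have not optimized the absolute constants.

Like the theorem that they extend, our results concern the realized factors and a threshold fixed in advance. The error from estimating the factors is a separate problem, which we have not studied. The restriction on the threshold cannot be dropped in general. In Example 1, a critical value that depends on $\bW$ can be placed where the approximation fails, however small $\sigma$ is.

\section{Appendix}
We omit the argument $t$ from the counts. Both lemmas below follow from known results.

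\begin{lemma}
Let $(X_1,\dots,X_n)^T$ be centered normal with covariance matrix $\mathbf B$. Suppose that all $B_{ii}>0$ and that the eigenvalues of $\mathbf B$ are at most $\Lambda$. Then, for bounded measurable $g_i$,
\[
\Var\Big(\sum_ig_i(X_i)\Big)\le\Lambda\sum_i\Var\big(g_i(X_i)\big)/B_{ii}.
\]
\end{lemma}
\noindent\textbf{Proof:} Theorem 1(i) of Chen, Dafnis \& Paouris (2015) states that if $\mathrm{diag}(q_1B_{11},\dots,q_nB_{nn})-\mathbf B$ is nonnegative definite, then
\[
E\prod_iF_i(X_i)\le\prod_i\big(EF_i(X_i)^{q_i}\big)^{1/q_i}
\]
for nonnegative measurable $F_i$. Take $q_i=\Lambda/B_{ii}$ and $F_i=\exp\{\epsilon(g_i-Eg_i(X_i))\}$, and compare the terms of order $\epsilon^2$ as $\epsilon\to0$. \qed

\begin{lemma}
Let $X=v+\xi+\zeta$ and $X'=v+\xi+\zeta'$, where $v$ is a constant and $\xi,\zeta,\zeta'$ are independent centered normal variables. Suppose that $\Var(\zeta)=\Var(\zeta')=\tau^2$ and $\Var(X)=\sigma^2>0$. If $f$ is the density of $|X|$ at $z$, then
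\[
P\big(I(|X|\ge z)\ne I(|X'|\ge z)\big)\le2\tau f.
\]
\end{lemma}
\noindent\textbf{Proof:} The correlation of $X$ and $X'$ is $\rho=1-\tau^2/\sigma^2\ge0$. The derivative of a standard bivariate normal orthant probability with respect to the correlation is the density at the corner (Plackett 1954). Hence $X$ and $X'$ lie on opposite sides of $v+\sigma d$ with probability
\[
\frac1\pi\int_\rho^1\frac{e^{-d^2/(1+x)}}{\sqrt{1-x^2}}\,dx
\le\frac{e^{-d^2/2}}{\pi}\int_\rho^1\frac{dx}{\sqrt{1-x}}
=\frac{2\tau}{\pi\sigma}e^{-d^2/2}\le2\tau\,\frac{\phi(d)}\sigma.
\]
Add these bounds for the two levels $z$ and $-z$. \qed

\medskip\noindent\textbf{Proof of Proposition 1:} Consider the $2p$ variables $X_\alpha=\pm Z_i-z$, indexed by $\alpha=(i,\pm)$. Each has variance one. Let $Y_\alpha=E(X_\alpha\mid\bW)$ and $\bY=(Y_\alpha)$. For $\mathbf y\in\mathbb R^{2p}$ define
\[
H(\mathbf y)=\sum_\alpha P(y_\alpha+X_\alpha-Y_\alpha\ge0),
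\]
which is nondecreasing in each coordinate. Let $\nu$ be the sum over $\alpha$ of the conditional distributions of $X_\alpha$ given $\bW$. Since $X_\alpha-Y_\alpha$ is independent of $\bW$, and $z>0$,
\[
\nu[x,\infty)=H(\bY-x\mathbf 1),\qquad R_k=H(\bY).
\]

Fix $\alpha$ and define $\bU$ by $U_\beta=Y_\beta-\Cov(Y_\beta,X_\alpha)X_\alpha$. Then $\bU$ is independent of $X_\alpha$, and its distribution is that of $\bY$ given $X_\alpha=0$. Put
\[
q_\alpha=P(H(\bU)\le u),\qquad\omega_\alpha=q_\alpha P(X_\alpha\ge0).
\]
Because $\Cov(Y_\beta,X_\alpha)\le1$, we have $\bY-X_\alpha\mathbf 1\le\bU$ coordinatewise whenever $X_\alpha\ge0$. It follows that
\[
\omega_\alpha=P\big(X_\alpha\ge0,\ H(\bU)\le u\big)\le P\big(\nu[X_\alpha,\infty)\le u\big).
\]
Sum over $\alpha$ and condition on $\bW$ to obtain
\begin{equation}\label{rank}
\sum_\alpha\omega_\alpha\le E\,\nu\{x:\nu[x,\infty)\le u\}\le u.
\end{equation}
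The last step holds because the set in braces is an increasing union of half-lines $[x,\infty)$, each of measure at most $u$.

Suppose that $\sigma_i>0$. Let $f_\alpha=a_i\phi(a_iY_\alpha)$ be the conditional density of $X_\alpha$ at zero, and let $d=-EX_\alpha$. The vector $(\bW,X_\alpha)$ is nondegenerate normal. Factoring its density in the two possible orders gives
\[
E[f_\alpha I(R_k\le u)]=\phi(d)\,P(R_k\le u\mid X_\alpha=0)=\phi(d)\,q_\alpha.
\]
Write $d_+=\max(d,0)$. The standard bounds $\phi(d)\le(1+d_+)\Phi(-d)$ and $\omega_\alpha\le\Phi(-d)\le e^{-d_+^2/2}$ yield
\[
\phi(d)\,q_\alpha\le\omega_\alpha\big\{1+\sqrt{2\log(1/\omega_\alpha)}\big\}\le\sqrt3\,\psi(\omega_\alpha),
\]
where all three terms are zero if $\omega_\alpha=0$. Finally, $f_i=f_{(i,+)}+f_{(i,-)}$. By \eqref{rank} and the monotonicity of $\psi$, the numbers $\omega_i=\max\{\omega_{(i,+)},\omega_{(i,-)}\}$ have the required properties. \qed

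\medskip\noindent\textbf{Proof of Proposition 2:} All expectations in this proof are conditional on $\bW$. Indices with $\sigma_i=0$ contribute nothing and are discarded, so we may assume $\lambda_{k+1}>0$.

\emph{Step 1: grouping the remaining factors.} For $l\ge0$ let
\[
\Lambda_l=4^{-l}\lambda_{k+1},\qquad \mathcal H_l=\{h>k:\Lambda_{l+1}<\lambda_h\le\Lambda_l\},\qquad v_l=\sqrt{\Lambda_l/y}.
\]
Only finitely many of the groups $\mathcal H_l$ are nonempty. Let $K_{il}=\sum_{h\in\mathcal H_l}b_{ih}W_h$ and $\sigma_{il}^2=\Var(K_{il})$. For each $l$, the covariance matrix of the $K_{il}$ has eigenvalues at most $\Lambda_l$.

Let $l_i$ be the number of the group that contains $k+n_i$, with $l_i=\infty$ if $\lambda_{k+n_i}=0$. Then
\begin{equation}\label{geom}
\sum_{l<l_i}\sigma_{il}^2\le\tau_i^2,\qquad\sum_{l\ge l_i}v_l\le4\sqrt{\lambda_{k+n_i}/y}.
\end{equation}
Let $\mathcal F_l$ be generated by $\bW$ and the factors in the groups numbered below $l$, and put $D_{il}=E(I_i\mid\mathcal F_{l+1})-E(I_i\mid\mathcal F_l)$. We have
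\[
I_i-\pi_i=\{E(I_i\mid\mathcal F_{l_i})-\pi_i\}+\sum_{l\ge l_i}D_{il}.
\]
Let $J_l=\{i\in J:l\ge l_i,\ \sigma_{il}>v_l\}$. Split $N_J=N'+N''$, where $N''=\sum_l\sum_{i\in J_l}D_{il}$.

\emph{Step 2: the first moment of $N'$.} For a set $\mathcal H$ of indices larger than $k$, let $I_i^{\mathcal H}$ be the value of $I_i$ when the $W_h$, $h\in\mathcal H$, are replaced by independent copies. With $\mathcal H=\bigcup_{l<l_i}\mathcal H_l$,
\[
E(I_i\mid\mathcal F_{l_i})-\pi_i=E(I_i-I_i^{\mathcal H}\mid\mathcal F_{l_i}),\qquad
D_{il}=E(I_i-I_i^{\mathcal H_l}\mid\mathcal F_{l+1}).
\]
By Lemma 2, these have first absolute moments at most $2\tau_if_i$ and $2\sigma_{il}f_i$. The terms $D_{il}$ that remain in $N'$ have $\sigma_{il}\le v_l$. Hence
\begin{equation}\label{first}
E|N'|\le2\sum_{i\in J}f_i\Big(\tau_i+\sum_{l\ge l_i}v_l\Big).
\end{equation}

\emph{Step 3: the second moment of $N''$.} Let $\mathcal G_l$ be generated by all factors outside $\mathcal H_l$, and let $T_l=\sum_{i\in J_l}I_i$. By independence of the factors,
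\[
\sum_{i\in J_l}D_{il}=E\{T_l-E(T_l\mid\mathcal G_l)\mid\mathcal F_{l+1}\}.
\]
Given $\mathcal G_l$, the indicator $I_i$ is a function of $K_{il}$. Also, Lemma 2 gives
\[
E\,\Var(I_i\mid\mathcal G_l)=\tfrac12P(I_i\ne I_i^{\mathcal H_l})\le\sigma_{il}f_i.
\]
Jensen's inequality and Lemma 1 now give
\[
E\Big(\sum_{i\in J_l}D_{il}\Big)^2\le E\,\Var(T_l\mid\mathcal G_l)
\le\Lambda_l\sum_{i\in J_l}\frac{f_i}{\sigma_{il}}\le y\,v_l\sum_{i\in J_l}f_i.
\]
For different $l$ these sums are martingale differences, and so are orthogonal. Therefore
\begin{equation}\label{second}
E(N'')^2\le y\sum_{i\in J}f_i\sum_{l\ge l_i}v_l.
\end{equation}

Considering which of $|x_1|$ and $|x_2|$ is larger shows that $\Psi(x_1+x_2)\le2|x_1|+4x_2^2$. Apply this to $N'/y$ and $N''/y$, and use \eqref{geom}, \eqref{first} and \eqref{second}. \qed

\medskip\noindent\textbf{Proof of Theorem 1:} Write $M=M(m,r)$. We first show that, for every set $J$ and every $u\ge r$,
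\begin{equation}\label{key}
E\big[\Psi(mN_J/u)\,I(R_k\le u)\big]\le C\sqrt{m^3M/u}.
\end{equation}
Take the $\omega_i$ of Proposition 1 and replace each by $\max(\omega_i,r/p)$. The bound on $E[f_iI(R_k\le u)]$ remains valid, and now $\sum_i\omega_i\le2u$. Set
\[
L_i=\log(e/\omega_i),\qquad s_i=\lfloor\omega_i^{-1/2}\rfloor,\qquad n_i=ms_i,\qquad y=u/m.
\]
The event $\{R_k\le u\}$ is determined by $\bW$. By Propositions 1 and 2, the left side of \eqref{key} is thus at most
\begin{equation}\label{two}
\frac{128m}{u}\sum_{i=1}^p\omega_i\sqrt{L_i}\Big(\tau_i+\sqrt{m\lambda_{k+n_i}/u}\Big).
\end{equation}

We have $1\le s_i\le p/r$ and $L_i\le\log(4es_i^2)\le3\log(es_i)$. Since $\lambda_{k+n_i}\le\bar\lambda_{ms_i}$, it follows that $L_i\lambda_{k+n_i}\le3M$. Hence
\[
\sum_i\omega_i\sqrt{L_i}\sqrt{m\lambda_{k+n_i}/u}\le2\sqrt{3muM}.
\]

To bound the terms with $\tau_i$, divide the indices $h>k$ into consecutive blocks of length $m$. The $s$th block enters $\tau_i^2$ only if $s_i\ge s$. In that case $\omega_i\le s^{-2}$, and so $\omega_iL_i\le s^{-2}\log(es^2)$, because $\omega\log(e/\omega)$ is increasing on $(0,1]$. Moreover $\sum_ib_{ih}^2=\lambda_h$, and the eigenvalues in any one block add up to at most $m\bar\lambda_m\le mM$. Therefore
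\[
\sum_i\omega_iL_i\tau_i^2\le mM\sum_{s\ge1}\frac{\log(es^2)}{s^2}\le4mM.
\]
The Cauchy--Schwarz inequality gives $\sum_i\omega_i\sqrt{L_i}\,\tau_i\le\sqrt{8muM}$. Substituting both bounds in \eqref{two} proves \eqref{key}.

Next let $\Delta=\FDP(t)-\FDP_k(t)$ and $D=\max(|V-V_k|,|S-S_k|)$. The identities
\[
VS_k-SV_k=(V-V_k)S_k-(S-S_k)V_k=(V-V_k)S-(S-S_k)V
\]
show that $|VS_k-SV_k|\le D\min(R,R_k)$. When $R$ and $R_k$ are positive, $\Delta=(VS_k-SV_k)/(RR_k)$, so
\begin{equation}\label{ratio}
|\Delta|\,\max(R,R_k)\le D.
\end{equation}
This inequality is immediate when $R=0$ or $R_k=0$.

Let $u_j=2^jr$. Suppose that $R\ge r$ and $D>\max(R,R_k)/m$, and let $j\ge0$ be the smallest integer with $R_k\le u_j$. Then $\max(R,R_k)\ge u_j/2$. Hence $D>u_j/(2m)$, and $\Psi(mD/u_j)\ge1/4$. Apply Markov's inequality and \eqref{key}, once to the true nulls and once to the false nulls:
\begin{equation}\label{counts}
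P\big(D>\max(R,R_k)/m,\ R\ge r\big)\le C\sum_{j\ge0}\sqrt{m^3M/u_j}\le C\sqrt{m^3M/r}.
\end{equation}
Together with \eqref{ratio}, this proves \eqref{main}.

For the variant $V_k/R$, suppose that $m\ge4$, $R\ge r$ and $D\le\max(R,R_k)/m$. Since $R_k\le R+2D$, we get $R_k\le2R$, and therefore $|V-V_k|/R\le2/m$. So \eqref{counts} applies to this variant as well. \qed

\medskip\noindent\textbf{Proof of Corollary 1:} Clearly $M(m,r)\le\lambda_{k+1}\log(ep/r)$. The Cauchy--Schwarz inequality gives $\bar\lambda_{ms}\le\|\bA\|_F/\sqrt{ms}$. Since $\log(es)\le2\sqrt s$, we also have $M(m,r)\le2\|\bA\|_F/\sqrt m$. Now \eqref{cor} follows from Theorem 1 with $m=\lceil1/x\rceil\le2/x$.

If $\max_ia_i\le a$, Lemma 1 gives $E(D^2\mid\bW)\le a^2\lambda_{k+1}R_k$. By \eqref{ratio} and the same dyadic decomposition, the probability in \eqref{cor} is at most
\[
\sum_{j\ge0}P(D>xu_j/2,\ R_k\le u_j)\le\sum_{j\ge0}\frac{4a^2\lambda_{k+1}}{x^2u_j}=\frac{8a^2\lambda_{k+1}}{rx^2}.
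\]
This proves the last assertion. \qed

\medskip\noindent\textbf{Proof of Theorem 2:} We write $\asymp$ for equality up to absolute constant factors.

\emph{Step 1: reductions.} Let $s_0=\lfloor p/(5r)\rfloor$. If $s_0<s'\le p/r$, then $s'\le10s_0$, so $\bar\ell_{ms'}\log(es')\le4\bar\ell_{ms_0}\log(es_0)$. Put
\[
n=ms,\qquad Q=m^3\bar\ell_n\log(es)/r.
\]
Then $m^3M_\ell(m,r)/r\le4Q$, and it suffices to obtain the lower bound $c\min(1,\sqrt Q)$. There is nothing to prove if $Q=0$. Multiplying all $\ell_h$ by a number in $(0,1)$ leaves $s$ unchanged and strengthens the constraint on $\bSigma$. We may therefore assume $0<Q\le\epsilon_0$, where $\epsilon_0\le1/2$ is a small absolute constant chosen below.

Let $w=\lceil r/m\rceil$, so that $r/m\le w\le\min(r,2r/m)$, and let $\sigma^2=\bar\ell_n/(2w)$. Then
\begin{equation}\label{sig}
Q/4\le m^2\sigma^2\log(es)\le Q/2,\qquad \ell_1\le m\bar\ell_m\le m\bar\ell_n\log(es)=Qr/m^2<w,
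\end{equation}
where the second chain uses the choice of $s$. In particular $\sigma\le1/2<z$. The usual normal tail estimates give $z\asymp\sqrt{\log(es)}$ and $\phi(z)\asymp s^{-1}\sqrt{\log(es)}$. Thus
\begin{equation}\label{tail}
\sigma z\le C,\qquad n\sigma\phi(z)\asymp\sqrt Q.
\end{equation}

\emph{Step 2: construction.} Any $n$ nonnegative numbers with sum $n$ are the eigenvalues of a correlation matrix (Horn 1954). Let $(G_1,\dots,G_n)$ be centered normal with unit variances, and with covariance eigenvalues $\ell_h/\bar\ell_n$, $h\le n$. Let $\xi_0,\dots,\xi_n$ be standard normal, independent of each other and of the $G_j$. For $j=1,\dots,n$, take $w$ copies of each of the two null statistics
\[
\sqrt{1-\sigma^2}\,\xi_j+\sigma G_j,\qquad\sqrt{1-\sigma^2}\,\xi_j-\sigma G_j.
\]
This uses $2wn\le4rs$ coordinates and leaves at least $r$. Let $r$ of the remaining statistics equal $2z+\xi_0$, and let the others equal $\xi_0$.

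The loading vectors of $\xi_0,\dots,\xi_n$ and $G_1,\dots,G_n$ are mutually orthogonal. So $\bSigma$ has the eigenvalue $p-2wn\ge w$ from $\xi_0$, the eigenvalue $2w(1-\sigma^2)\ge w$ from each $\xi_j$ with $j\ge1$, and the eigenvalues $\ell_1,\dots,\ell_n$ from the $G_j$. All other eigenvalues are zero. Take $k=n+1$. By \eqref{sig}, we have $\lambda_{k+h}\le\ell_h$ for all $h\ge1$, and $\bW$ is an orthogonal transformation of $(\xi_0,\dots,\xi_n)^T$.

\emph{Step 3: two experiments with the same factors.} Replace $(G_j)$ by an independent copy $(G_j')$, and mark the resulting quantities with a prime. Let $T_j\in\{0,1,2\}$ be the number of rejections among the two statistics displayed above. Define
\[
E_j=\{z+\sigma\le\sqrt{1-\sigma^2}\,\xi_j\le z+2\sigma\},\qquad
E_j^*=\{|G_j|\le1,\ 2<|G_j'|\le3\}.
\]
On $E_j\cap E_j^*$ we have $T_j=2$ and $T_j'=1$. The probability $c_0=P(E_j^*)$ is a positive absolute constant. By \eqref{tail},
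\[
P(E_j)\ge\sigma\,\phi\Big(\frac{z+2\sigma}{\sqrt{1-\sigma^2}}\Big)\ge c\,\sigma\phi(z).
\]

Let $B_j$ be the event that $T_l\ne T_l'$ for some $l\ne j$, or that $\sum_{l\ne j}T_l>4m/c_0$. Lemma 2 gives $P(T_l\ne T_l')\le8\sigma\phi(z)$, and $E\sum_lT_l=2nt\le m$. By \eqref{tail}, we can fix $\epsilon_0$ so small that
\[
P(B_j)\le8n\sigma\phi(z)+c_0/4\le c_0/2.
\]
The event $E_j^*\setminus B_j$ is independent of $(\xi_0,\xi_j)$, and $P(|\xi_0|<z)\ge1/2$. Therefore
\[
\Omega_j=\{|\xi_0|<z\}\cap E_j\cap(E_j^*\setminus B_j)
\]
has probability at least $c\,\sigma\phi(z)$. These events are disjoint, since on $\Omega_j$ the two experiments differ only in $T_j$. By \eqref{tail}, their union has probability at least $c\sqrt Q$.

On this union $S=S'=r$, $V=V'+w$ and $V\le w(2+4m/c_0)\le Cr$. Hence $R\ge r$, $R'\ge r$ and
\[
\FDP(t)-\FDP'(t)=\frac{rw}{(V+r)(V'+r)}\ge\frac{c_1}{m}
\]
for an absolute constant $c_1>0$. At least one of the two proportions then differs from $g(\bW)$ by more than $c_1/(3m)$. The two experiments have the same joint distribution with $\bW$, so the theorem follows.

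On the same union $V_k$ is common to both experiments, and $R,R'\le Cr$. One of $|V-V_k|/R$ and $|V'-V_k|/R'$ is therefore at least $c/m$. So the lower bound also holds for the variant $V_k(t)/R(t)$. \qed

\medskip\noindent\textbf{Proof of Theorem 3:} Choose $1<\beta<(\kappa-1)/2$ and put $\epsilon_p=\{\log(p+2)\}^{-\beta}$. Take functions $g_p^-$ and $g_p^+$ with values in $[0,1]$ and Lipschitz constant $1/\epsilon_p$, such that $g_p^-(x)\le I(|x|\ge z)\le g_p^+(x)$, with equality when $\big||x|-z\big|>\epsilon_p$. Let $J$ be the set of true nulls, or the set of false nulls, among the first $p$ hypotheses. Define
\[
\Gamma_p^\pm=p^{-1}\sum_{i\in J}g_p^\pm(Z_i).
\]
As a function of $(W_h)_{h>k}$, each $\Gamma_p^\pm$ has Lipschitz constant at most $\epsilon_p^{-1}\sqrt{\lambda_{k+1}/p}$. The Gaussian concentration inequality gives, for $x>0$,
\[
P\big(|\Gamma_p^\pm-E(\Gamma_p^\pm\mid\bW)|>x\big)\le2\exp\Big(-\frac{x^2\epsilon_p^2\,p}{2\lambda_{k+1}}\Big),
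\]
the probability being zero if $\lambda_{k+1}=0$. These bounds are summable in $p$ because $\kappa-2\beta>1$. By the Borel--Cantelli lemma, $\Gamma_p^\pm-E(\Gamma_p^\pm\mid\bW)\to0$ almost surely. Since $\epsilon_p$ is decreasing, it follows that almost surely
\[
p^{-1}|N_J|\le\Gamma_p^+-\Gamma_p^-+o(1)\le p^{-1}\sum_{i=1}^p\chi_i+o(1),
\qquad\chi_i=I\big(\big||Z_i|-z\big|\le\epsilon_i\big).
\]
Now $E\chi_i\le2\epsilon_i$ and $\sum_i\epsilon_i/i<\infty$, so $\sum_i\chi_i/i$ converges almost surely. Kronecker's lemma gives $p^{-1}\sum_{i\le p}\chi_i\to0$. Thus $D/p\to0$ almost surely, and the last assertion follows from \eqref{ratio}. \qed

\medskip\noindent\textbf{Proof of Theorem 4:} On $\{R_k>0\}$ we have $R\Delta=V-RV_k/R_k$, also when $R=0$. This variable has conditional mean zero given $\bW$. Hence
\[
R_k\,E(\Delta\mid\bW)=E\{(R_k-R)\Delta\mid\bW\}.
\]
We have $|R_k-R|\le2D$, and $|\Delta|\le\min(1,D/R_k)$ by \eqref{ratio}. Therefore
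\[
|E(\Delta\mid\bW)|\le2E\{\Psi(D/R_k)\mid\bW\}.
\]
On $\{u_{j-1}<R_k\le u_j\}$, where $u_j=2^jr$, we have $\Psi(D/R_k)\le4\Psi(D/u_j)$. Using \eqref{key} with $m=1$,
\[
|E\Delta|\le P(R_k\le r)+8\sum_{j\ge1}E\big[\Psi(D/u_j)I(R_k\le u_j)\big]
\le P(R_k\le r)+C\sqrt{M(1,r)/r}.
\]
The bound on $M(1,r)$ was shown in the proof of Corollary 1. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Azriel, D. \& Schwartzman, A. (2015). The empirical distribution of a large number of correlated normal variables. \emph{J. Amer. Statist. Assoc.} 110, 1217--1228.
\item Benjamini, Y. \& Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Statist. Soc. B} 57, 289--300.
\item Benjamini, Y. \& Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.} 29, 1165--1188.
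\item Bobkov, S. G. \& G\"otze, F. (2010). Concentration of empirical distribution functions with applications to non-i.i.d. models. \emph{Bernoulli} 16, 1385--1414.
\item Chen, W.-K., Dafnis, N. \& Paouris, G. (2015). Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Adv. Math.} 280, 643--689.
\item Chernozhukov, V., Chetverikov, D. \& Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probab. Theory Related Fields} 162, 47--70.
\item Delattre, S. \& Roquain, E. (2016). On empirical distribution function of high-dimensional Gaussian vector components with an application to multiple testing. \emph{Bernoulli} 22, 302--324.
\item Deng, H. \& Zhang, C.-H. (2020). Beyond Gaussian approximation: bootstrap for maxima of sums of independent random vectors. \emph{Ann. Statist.} 48, 3643--3671.
\item Dobriban, E. (2026). The Benjamini--Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. Preprint.
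\item Efron, B. (2007). Correlation and large-scale simultaneous significance testing. \emph{J. Amer. Statist. Assoc.} 102, 93--103.
\item Efron, B. \& Stein, C. (1981). The jackknife estimate of variance. \emph{Ann. Statist.} 9, 586--596.
\item Fan, J. \& Han, X. (2017). Estimation of the false discovery proportion with unknown dependence. \emph{J. R. Statist. Soc. B} 79, 1143--1164.
\item Fan, J., Han, X. \& Gu, W. (2012). Estimating false discovery proportion under arbitrary covariance dependence. \emph{J. Amer. Statist. Assoc.} 107, 1019--1035.
\item Han, X., Gu, W. \& Fan, J. (2010). Control of the false discovery rate under arbitrary covariance dependence. arXiv:1012.4397.
\item Horn, A. (1954). Doubly stochastic matrices and the diagonal of a rotation matrix. \emph{Amer. J. Math.} 76, 620--630.
\item Kozbur, D. (2021). Dimension-free anticoncentration bounds for Gaussian order statistics with discussion of applications to multiple testing. Preprint.
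\item Lei, L. (2026). How much can Gaussian dependence inflate the Benjamini--Hochberg procedure's FDR? arXiv:2607.14812.
\item Mei, M. \& Jiang, Y. (2022). Asymptotic uncertainty of false discovery proportion for dependent $t$-tests. arXiv:2207.01619.
\item Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1807, 169--187.
\item Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. \emph{Biometrika} 41, 351--360.
\item Sun, L. (2026). Why the Benjamini--Hochberg procedure tolerates correlated noise, and when it does not. arXiv:2611.35461.
\item Wei, Z. (2026). Uniform FDR consistency of the Benjamini--Hochberg procedure under Gaussian dependence. arXiv:2611.40273.
\end{list}
\end{document}
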